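\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newenvironment{proof}{\noindent\textsc{Proof:}}{\mbox{ }\hfill$\Box$\vspace{2mm}}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{\tau^{*}}
\newcommand{\cL}{\mathcal{L}}

\title{\sc Can More Claims Delay a Change of Premiums?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The claims of an insurer form a compound Poisson process whose rate
and claim size distribution change at an unobservable exponential
time. The insurer knows a lower bound for the new rate, no smaller
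than the old rate, and uses the alarm that is Bayes optimal for this
bound under a linear delay cost. For a change in the drift of a Wiener
process, such an underestimate never increases the risk. For compound
Poisson claims it can, and we determine by how much. A higher constant
rate multiplies the mean delay by at most $2$ and the Bayes risk by at
most $3/2$. Both constants are best possible, even when the rate is
underestimated by an arbitrarily small percentage. If the change may
already have occurred at time zero, the best constant for the risk is
$2$. The minimum Bayes risk itself can increase with the new rate. For
large delay costs and no change at time zero, some pair of claim size
distributions makes the larger of two new rates harder to detect if
and only if their average is less than $9/8$ of the old rate.
\end{abstract}

\section{Introduction}

The classical description of an insurer's aggregate claims is a
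compound Poisson process
\[
X_t=X_0+\sum_{k=1}^{N_t}Y_k,\qquad t\geq 0,
\]
in which $N$ counts the claims and $Y_1,Y_2,\ldots$ are their sizes.
We work in the model of \citet{bp}. Until an unobservable
\emph{disorder time} $\theta$, claims arrive at rate $\mu>0$ and their
sizes have distribution $\beta_0$. Afterwards the rate is a random
variable $\Lambda$ with distribution $\gamma$, independent of $\theta$
and of the earlier claims, and the sizes have distribution $\beta_1$.
The measures $\beta_0$ and $\beta_1$ are equivalent, and we write
$r\triangleq d\beta_1/d\beta_0$. For some $\pi\in[0,1)$ and $\lambda>0$,
\[
\P\{\theta=0\}=\pi,\qquad \P\{\theta>t\}=(1-\pi)e^{-\lambda t},\quad t\geq 0 .
\]
The premium is revised at a stopping time $\tau$ of the claim process.
Given a delay cost $c>0$, the mean delay, the Bayes risk and the
minimum Bayes risk are
\[
D_\tau(\pi,\gamma)\triangleq\E(\tau-\theta)^+,\quad
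R_\tau(\pi,\gamma)\triangleq\P\{\tau<\theta\}+cD_\tau(\pi,\gamma),\quad
U(\pi,\gamma)\triangleq\inf_\tau R_\tau(\pi,\gamma).
\]
When $\Lambda$ equals a constant $\ell$, we write $\ell$ in place of
$\gamma$.

Two features meet in this model: the new rate is uncertain, and the
claim sizes change along with it. \citet{bp} concentrate on a rate that
can only go up, and so do we. Throughout,
\begin{equation}\label{eq:up}
\Lambda\geq\mu_1\geq\mu
\end{equation}
for a known constant $\mu_1$. Their sufficient statistic has one
coordinate for each possible value of $\Lambda$. A cautious insurer
might prefer to plan for the smallest rise, and use the
one-dimensional rule $\ts$ that is optimal when $\Lambda=\mu_1$. After
all, if the rise turns out to be larger, the insurer only receives more
claims from the new regime. We ask whether these additional claims can
make the alarm late, and if so, how late.

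The problem with a known new rate was solved by \citet{ps} for simple
Poisson processes, by \citet{gapeev} for a class of compound Poisson
processes with exponential jumps, and by \citet{ds} in general. A random
new rate was studied by \citet{bdk} for simple Poisson processes. The
closest results on our question concern models in which an underestimate
is harmless. \citet{ev} prove that underestimating the new drift of a
Wiener process does not raise the risk above its planned value, and that
the minimum risk decreases with the size of the drift. \citet{uvm} prove
exact minimaxity of Shiryaev's rule in discrete time when the
log-likelihood ratios are stochastically ordered. \citet{mf} weaken the
ordering and obtain, for non-Bayesian criteria, minimaxity in the limit
of rare false alarms. In our model each claim multiplies the odds of a
disorder by $\mu_1r(Y_k)/\mu$. This factor can be less than one, so
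additional claims can push the odds down, and the pathwise comparison
behind the exact robustness results is lost. We know of no earlier bound
on the resulting loss that is uniform in the parameters.

We will prove that, for all $\mu,\lambda,c,\beta_0,\beta_1$ and every
$\gamma$ satisfying (\ref{eq:up}),
\begin{equation}\label{eq:main}
\begin{gathered}
D_{\ts}(0,\gamma)\leq 2\,D_{\ts}(0,\mu_1),\qquad
R_{\ts}(0,\gamma)\leq \tfrac32\,U(0,\mu_1),\\
R_{\ts}(\pi,\gamma)\leq 2\,U(\pi,\mu_1),\quad \pi\in[0,1),
\end{gathered}
\end{equation}
and that none of the three constants can be lowered. The first two are
approached with $\pi=0$ and $\mu_1=\mu$, the values that arise in the
motivating problem of \citet{bp}, and with a true rate that exceeds
$\mu_1$ by an arbitrarily small percentage. The main step is to show
that the \emph{worst-case} delay of $\ts$ for $\pi=0$, unlike its mean
delay, cannot increase with the rate. We also prove that the risk is at
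most $(2\mu_1+\mu)/(2\mu_1-\mu)$ times $U(\pi,\mu_1)$, even if the new
rate varies predictably in time while staying at or above $\mu_1$.
Finally, the effect is not only a consequence of using the wrong rule.
Given $1\leq q_1<q_2$, there are claim size distributions with
$U(0,q_2\mu)>U(0,q_1\mu)$ for all large $c$ if and only if
$q_1+q_2<9/4$.

Section~\ref{sec:rule} describes $\ts$ and lists the known facts that we
use. Section~\ref{sec:worst} treats the worst-case delay, and
Section~\ref{sec:upper} derives the upper bounds from it.
Section~\ref{sec:lower} shows that the constants in (\ref{eq:main}) are
sharp. Section~\ref{sec:large} studies the minimum Bayes risk for large
delay costs.

\section{The Alarm Designed for the Smallest Rate}\label{sec:rule}

In this section we introduce the statistic that the insurer monitors
and express the risk of $\ts$ under an arbitrary new rate.

Under the reference measure $\P_0$, claims have rate $\mu$ and size
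distribution $\beta_0$ at all times. Under $\P_\ell$, $\ell\geq\mu_1$,
they have rate $\ell$ and size distribution $\beta_1$ at all times. The
arrival times are $\sigma_1<\sigma_2<\cdots$. Let
\[
q\triangleq\mu_1/\mu\geq1,\qquad \kappa\triangleq\lambda+\mu-\mu_1,\qquad
Z_k\triangleq q\,r(Y_k),
\]
and define
\begin{equation}\label{eq:psi}
L_t\triangleq e^{\kappa t}\prod_{k=1}^{N_t}Z_k,\qquad
\Psi_t\triangleq L_t\Big(x+\int_0^t\frac{ds}{L_s}\Big),\qquad x\geq0 .
\end{equation}
A superscript on an expectation indicates the initial value $x$. The
process $\Psi$ is strong Markov under each of these measures. It is
multiplied by $Z_k$ at time $\sigma_k$, and between claims it follows
the flow $\varphi(t,x)$ of the equation
\[
\varphi'=b(\varphi),\qquad b(x)\triangleq 1+\kappa x .
\]
We write $Z$ for $Z_1$. For Borel $h\geq0$,
\begin{equation}\label{eq:Z}
\E_\ell[h(Z)]=q^{-1}\E_0[Zh(Z)];\quad\text{in particular}\quad
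\E_0[Z]=q,\quad \E_\ell[1/Z]=1/q .
\end{equation}
Set $S_0f(x)\triangleq\E_0[f(Zx)]$ and $S_1f(x)\triangleq\E_\ell[f(Zx)]$;
the latter does not depend on $\ell$.

From now on $x$ and $\pi$ are related by $\lambda x=\pi/(1-\pi)$. If
$\Lambda=\mu_1$, then $\lambda\Psi_t$ is the conditional odds of
$\{\theta\leq t\}$. Let
\[
V(x)\triangleq\inf_\tau\E_0^x\Big[\int_0^\tau e^{-\lambda t}g(\Psi_t)\,dt\Big],
\qquad g(x)\triangleq x-\frac1c,\qquad u\triangleq1+c\lambda V .
\]
We use the following parts of the solution of \citet{ds}, restated for
$\Psi$.
\begin{itemize}
\item[(F1)] For every stopping time $\tau$,
\[
R_\tau(\pi,\mu_1)=(1-\pi)\Big(1+c\lambda\,\E_0^x\Big[\int_0^\tau
e^{-\lambda t}g(\Psi_t)\,dt\Big]\Big).
\]
Hence $U(\pi,\mu_1)=(1-\pi)u(x)$ and $0\leq u\leq1$.
\item[(F2)] The function $V$ is continuous, concave and nondecreasing,
and $\{V=0\}=[A,\infty)$ for some $A\in[1/c,\infty)$. The time
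$\ts\triangleq\inf\{t\geq0:\Psi_t\geq A\}$ is optimal.
\item[(F3)] We have
\[
V(x)=\inf_{t\in[0,\infty]}\int_0^te^{-(\lambda+\mu)s}
(g+\mu S_0V)(\varphi(s,x))\,ds,
\]
and the infimum is attained at
$t_x\triangleq\inf\{t\geq0:\varphi(t,x)\geq A\}$.
\end{itemize}
Thus $\ts$ stops when the posterior probability of a disorder, computed
as if $\Lambda=\mu_1$, reaches
\[
\pi^*\triangleq\frac{\lambda A}{1+\lambda A}<1 .
\]

We say that $f$ has \emph{flow derivative} $\dot f$ if
$f(\varphi(t,x))=f(x)+\int_0^t\dot f(\varphi(s,x))\,ds$ for all $x<A$ in
the domain of $f$ and all finite $t\leq t_x$. By (F3) and the semigroup
property of $\varphi$,
\begin{equation}\label{eq:udot}
\dot u(x)=(\lambda+\mu)u(x)-\mu S_0u(x)-c\lambda x,\qquad 0\leq x<A .
\end{equation}
The right-hand side is continuous. Since $b(0)=1$ and $S_0u(0)=u(0)$, it
follows that
\begin{equation}\label{eq:entrance}
u'(0+)=\lambda u(0).
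\end{equation}

To describe $\ts$ when the new rate is $\ell$, let
\[
T_\ell(x)\triangleq\E_\ell^x[\ts],\quad T\triangleq T_{\mu_1},\quad
\alpha(x)\triangleq\E_0^x[e^{-\lambda\ts}],\quad
Gf(x)\triangleq\E_0^x\Big[\int_0^{\ts}e^{-\lambda t}f(\Psi_t)\,dt\Big].
\]
By (\ref{eq:psi}), $T_\ell$ is nonincreasing, and it vanishes on
$[A,\infty)$. Also $\lambda G1=1-\alpha$. Conditioning on $\theta$ and
on the claims before $\theta$ gives
\begin{equation}\label{eq:decomp}
\P\{\ts<\theta\}=(1-\pi)\alpha(x),\qquad
D_{\ts}(\pi,\ell)=(1-\pi)\lambda\big(xT_\ell(x)+GT_\ell(x)\big).
\end{equation}
In particular, the new rate affects only the delay. Subtracting the
false alarm probability from the formula in (F1), we obtain a second
expression for the planned delay:
\begin{equation}\label{eq:planned}
D_{\ts}(\pi,\mu_1)=(1-\pi)\lambda\,G\iota(x),\qquad\text{where }\iota(y)\triangleq y .
\end{equation}

\section{The Worst-Case Delay}\label{sec:worst}

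Since $T_\ell$ is nonincreasing, the expected delay is largest when the
disorder finds the statistic at zero. In this section we show that this
largest delay does not exceed its planned value, and we relate it to
the minimum Bayes risk. The first lemma uses two standard tools for
exponential functionals of L\'evy processes: time reversal and the time
change of \citet{lamperti}; see \citet{by}.

\begin{lemma}\label{lem:occ}
For every $\ell\geq\mu_1$ there is a nonincreasing function
$k_\ell:(0,\infty)\to[0,1]$ such that, for all Borel $f\geq0$,
\begin{equation}\label{eq:occ}
\E_\ell^0\Big[\int_0^\infty f(\Psi_t)\,dt\Big]=\int_0^\infty f(y)k_\ell(y)\,dy .
\end{equation}
Consequently $T_\ell(0)\leq A$, and
\begin{equation}\label{eq:lip}
T_\ell(0)\leq y+T_\ell(y),\qquad y\geq0 .
\end{equation}
\end{lemma}

\begin{proof}
The process $\log L$ is a L\'evy process. Reversing it on $[0,t]$ shows
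that, for each fixed $t$, the variable $\Psi_t=\int_0^t(L_t/L_s)\,ds$ has
the same distribution as $\int_0^tL_s\,ds$. Let
$\zeta(y)\triangleq\inf\{t:\int_0^tL_s\,ds\geq y\}$. By Fubini's theorem
and the substitution $t=\zeta(y)$, (\ref{eq:occ}) holds with
\[
k_\ell(y)\triangleq\E_\ell\big[L_{\zeta(y)}^{-1}1_{\{\zeta(y)<\infty\}}\big].
\]
Since $\ell(1-1/q)\geq\mu_1-\mu$, (\ref{eq:Z}) gives
$\E_\ell[1/L_t]=\exp\{-\kappa t-\ell(1-1/q)t\}\leq1$. Hence $1/L$ is a
positive supermartingale starting at one. By optional sampling, $k_\ell$
is nonincreasing and at most one.

It follows that the expected time for $\Psi$ to reach $[y,\infty)$ from
zero is at most $\int_0^yk_\ell\leq y$. For $y=A$ this gives
$T_\ell(0)\leq A$, and hence (\ref{eq:lip}) for $y\geq A$. For $y<A$,
apply the strong Markov property at the time of reaching $[y,\infty)$
and use the monotonicity of $T_\ell$.
\end{proof}

\begin{proposition}\label{prop:worst}
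For every $\ell\geq\mu_1$ and $x\geq0$ we have
$T_\ell(x)\leq T_\ell(0)\leq T(0)$.
\end{proposition}

\begin{proof}
Only the second inequality needs proof. Conditioning on the first claim
gives
$T(x)=\int_0^{t_x}e^{-\mu_1s}(1+\mu_1S_1T)(\varphi(s,x))\,ds$, so the
bounded function $T$ has flow derivative
\begin{equation}\label{eq:Tdot}
\dot T=-1-\mu_1(S_1T-T)\quad\text{on }[0,A).
\end{equation}
For bounded Borel $f$ let
$J_t(f)\triangleq\sum_{\sigma_n\leq t}\big(f(\Psi_{\sigma_n})-f(\Psi_{\sigma_n-})\big)$.
For every integrable stopping time $\tau$, the compensation formula gives
\begin{equation}\label{eq:comp}
\E^0_\ell[J_\tau(f)]=\ell\,\E^0_\ell\Big[\int_0^\tau(S_1f-f)(\Psi_s)\,ds\Big].
\end{equation}
Along a path starting at zero,
$0=T(\Psi_{\ts})=T(0)+\int_0^{\ts}\dot T(\Psi_s)\,ds+J_{\ts}(T)$. Taking
expectations and using (\ref{eq:Tdot}) and (\ref{eq:comp}), we get
\[
T_\ell(0)=T(0)+\Big(1-\frac{\mu_1}{\ell}\Big)\E_\ell^0[J_{\ts}(T)].
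\]
Now $T=\int_0^{T(0)}1_{\{T>v\}}\,dv$, and $N_{\ts}$ is integrable. By
Fubini's theorem it suffices to prove
\begin{equation}\label{eq:level}
\E_\ell^0[J_{\ts}(1_I)]\leq0\quad\text{for }I=\{T>v\},\quad 0<v<T(0).
\end{equation}
The set $I$ is an interval that contains $0$ and does not meet
$[A,\infty)$. Its right endpoint $y$ is positive by (\ref{eq:lip}).
Define
\[
C_t\triangleq1-1_I(\Psi_t)+J_t(1_I),\qquad t\geq0 .
\]
This is the number of times up to $t$ that the flow carries $\Psi$ out
of $I$, minus the number of times that it carries $\Psi$ into $I$. Since
$\Psi_{\ts}\notin I$, (\ref{eq:level}) says that
$\E_\ell^0[C_{\ts}]\leq1$.

If $b(y)\leq0$, the flow never leaves $I$, and $C_{\ts}\leq0$. If
$b(y)>0$, the flow never enters $I$, so $C$ is nondecreasing. We then let
$\Psi$ run beyond $\ts$. Both $1_I$ and $S_11_I$ are Lebesgue integrable,
with integrals $y$ and $y/q$. Therefore (\ref{eq:comp}) and
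Lemma~\ref{lem:occ} give
\[
\begin{split}
\E_\ell^0[C_{\ts}]&\leq1+\lim_{t\to\infty}\E_\ell^0[J_t(1_I)]
=1+\ell\,\E_\ell\Big[\int_0^{y/Z}k_\ell(w)\,dw-\int_0^yk_\ell(w)\,dw\Big]\\
&\leq1+\ell\,k_\ell(y)\,\E_\ell\Big[\frac yZ-y\Big]
=1-\ell\,y\,k_\ell(y)\Big(1-\frac1q\Big)\leq1 .
\end{split}
\]
The second inequality holds because $k_\ell$ is nonincreasing, so that
its integral is concave.
\end{proof}

So far the value of the threshold has played no role. The next lemma
uses its optimality. The last assertion is a probabilistic reading of
(\ref{eq:entrance}), which is the familiar normal entrance condition of
disorder problems.

\begin{lemma}\label{lem:u}
For all $x,y\geq0$,
\begin{equation}\label{eq:tangent}
u(x)\leq u(y)+c\lambda T(y)(x-y),\qquad u(x)=u(0)+c\lambda\int_0^xT(w)\,dw .
\end{equation}
Moreover, $U(0,\mu_1)=u(0)=c\,T(0)$.
\end{lemma}

\begin{proof}
Let $\tau^y$ be the time $\ts$ for the initial value $y$, regarded as a
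stopping time of the claim process. Use it in the problem with initial
value $x$. The density of $\P_{\mu_1}$ with respect to $\P_0$ up to time
$t$ is $e^{-\lambda t}L_t$, so (\ref{eq:psi}) gives
\[
V(x)\leq V(y)+(x-y)\,\E_0\Big[\int_0^{\tau^y}e^{-\lambda t}L_t\,dt\Big]
=V(y)+(x-y)T(y).
\]
This is the inequality in (\ref{eq:tangent}). It shows that $u$ is
Lipschitz and that $u'=c\lambda T$ wherever $u$ is differentiable, which
proves the equality. By (\ref{eq:lip}), $T$ is continuous at zero. Hence
$u'(0+)=c\lambda T(0)$, and (\ref{eq:entrance}) yields $u(0)=cT(0)$.
\end{proof}

\section{Upper Bounds on the Bayes Risk}\label{sec:upper}

We now prove (\ref{eq:main}). Since
$R_\tau(\pi,\gamma)=\int R_\tau(\pi,\ell)\,\gamma(d\ell)$, and likewise
for $D_\tau$, it is enough in the proofs to consider a constant rate
$\ell\geq\mu_1$.

\subsection{No Disorder at Time Zero}

The planned risk is the sum of a false alarm term and a delay term. The
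next proposition shows that the additional cost exceeds neither of them.

\begin{proposition}\label{prop:zero}
Let $\pi=0$ and let $\gamma$ satisfy (\ref{eq:up}). Then
\[
R_{\ts}(0,\gamma)-U(0,\mu_1)\leq
\min\big\{\P\{\ts<\theta\},\;cD_{\ts}(0,\mu_1)\big\}.
\]
In particular, $D_{\ts}(0,\gamma)\leq2D_{\ts}(0,\mu_1)$ and
$R_{\ts}(0,\gamma)\leq\frac32U(0,\mu_1)$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:worst} and (\ref{eq:lip}),
$T_\ell\leq T(0)\leq T+\iota$. Hence (\ref{eq:decomp}) and
(\ref{eq:planned}) give
\[
D_{\ts}(0,\ell)\leq\lambda GT(0)+\lambda G\iota(0)=2D_{\ts}(0,\mu_1).
\]
On the other hand, $T_\ell\leq T(0)$ and Lemma~\ref{lem:u} give
\[
R_{\ts}(0,\ell)\leq\alpha(0)+(1-\alpha(0))\,cT(0)\leq\P\{\ts<\theta\}+U(0,\mu_1).
\]
The two numbers in the minimum add up to $U(0,\mu_1)$, so the smaller
one is at most $U(0,\mu_1)/2$.
\end{proof}

Define the minimax risk
\[
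\overline U(\pi)\triangleq\inf_\tau\sup_{\ell\geq\mu_1}R_\tau(\pi,\ell)\geq U(\pi,\mu_1).
\]
The second part of the following corollary is the counterpart, for our
model, of the bounds that \citet{ev} obtain for a Wiener process with
both constants equal to one.

\begin{cor}
We have $\sup_{\ell\geq\mu_1}R_{\ts}(0,\ell)\leq\frac32\overline U(0)$.
If $\gamma$ is carried by $[\mu_1,\mu_2]$, then
\[
\tfrac23\,U(0,\mu_2)\leq U(0,\gamma)\leq\tfrac32\,U(0,\mu_1).
\]
\end{cor}

\begin{proof}
Only the lower bound is not immediate. Proposition~\ref{prop:zero},
applied with $\ell\in[\mu_1,\mu_2]$ in the role of $\mu_1$, gives
$U(0,\mu_2)\leq\frac32U(0,\ell)$. It remains to note that
$U(0,\gamma)\geq\int U(0,\ell)\,\gamma(d\ell)$.
\end{proof}

\subsection{An Arbitrary Initial Probability}

When $x$ is close to $A$, the bound $T_\ell(x)\leq T(0)$ is too crude.
We complement it with a verification argument, stated so that it also
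covers rates that vary in time. Write
$\cL F\triangleq\dot F+\mu_1(S_1F-F)$.

\begin{lemma}\label{lem:verif}
Let $F:(0,\infty)\to[0,\infty)$ be a locally bounded Borel function with
a flow derivative, such that $\cL F\leq-1$ and $S_1F\leq F$ on $(0,A)$.
Suppose that, in some filtration, the claims have compensator
$\ell_t\,dt\,\beta_1(dy)$, where $(\ell_t)$ is predictable, has locally
integrable paths and satisfies $\ell_t\geq\mu_1$. If $\Psi_0=x>0$, then
the expectation of $\ts$ is at most $F(x)$.
\end{lemma}

\begin{proof}
On bounded time intervals each path of $\Psi$ stays in a compact subset
of $(0,\infty)$. We can therefore compensate the jumps and write
\[
F(\Psi_{t\wedge\ts})=F(x)+\int_0^{t\wedge\ts}
\big[\cL F+(\ell_s-\mu_1)(S_1F-F)\big](\Psi_s)\,ds+M_t,
\]
where $M$ is a local martingale with $M_0=0$. The integrand is at most
$-1$, so $F(x)+M_t\geq t\wedge\ts$. A nonnegative local martingale is a
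supermartingale, and the claim follows on letting $t\to\infty$.
\end{proof}

The value function supplies suitable test functions. For
$0\leq a\leq u(0)$, let
\[
F_a(x)\triangleq\frac{u(x)-a}{c\lambda x},\qquad
\overline T(x)\triangleq F_{u(0)}(x)=\frac1x\int_0^xT(w)\,dw,\qquad x>0 .
\]
Then $F_a\geq\overline T\geq T$.

\begin{lemma}\label{lem:Fa}
On $(0,A)$,
\[
\cL F_a(x)=-1+\frac{a/c-F_a(x)}{x},\qquad
S_1F_a-F_a\leq-\Big(1-\frac1q\Big)(F_a-T)\leq0 .
\]
\end{lemma}

\begin{proof}
By (\ref{eq:Z}), $S_1F_a(x)=(S_0u(x)-a)/(qc\lambda x)$. Together with
(\ref{eq:udot}), this gives
\[
\begin{split}
c\lambda x\,\cL F_a&=\dot u-(u-a)\Big(\frac1x+\kappa\Big)+\mu(S_0u-a)-\mu_1(u-a)\\
&=\lambda a-c\lambda x-\frac{u-a}{x},
\end{split}
\]
which is the first assertion. By (\ref{eq:tangent}) and $\E_0[Z]=q$, we
have $S_0u(x)\leq u(x)+c\lambda(q-1)xT(x)$. Hence
$qS_1F_a\leq F_a+(q-1)T$, which is the second.
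\end{proof}

\begin{proposition}\label{prop:pi}
For every $\pi\in[0,1)$ and every $\gamma$ satisfying (\ref{eq:up}),
\[
R_{\ts}(\pi,\gamma)\leq(1+\pi^*)\,U(\pi,\mu_1)\leq2\,U(\pi,\mu_1).
\]
\end{proposition}

\begin{proof}
We may assume that $x<A$, since otherwise $\ts=0$. Put $u_0=u(0)$ and
$a=1-\pi^*=1/(1+\lambda A)$. Concavity and (\ref{eq:entrance}) give
$1=u(A)\leq u_0(1+\lambda A)$, that is, $a\leq u_0$. The inequality
$u(y)\geq a(1+\lambda y)$ thus holds at $y=0$ and at $y=A$, and by
concavity it holds in between. Equivalently, $F_a\geq a/c$ on $(0,A)$.
Lemmas~\ref{lem:verif} and~\ref{lem:Fa} now give
\[
c\lambda xT_\ell(x)\leq u(x)-a,
\]
which is also true for $x=0$. By Proposition~\ref{prop:worst} and
Lemma~\ref{lem:u}, $c\lambda GT_\ell\leq(1-\alpha)u_0$. So
(\ref{eq:decomp}) yields
\begin{equation}\label{eq:pi1}
\frac{R_{\ts}(\pi,\ell)}{1-\pi}\leq u(x)+u_0-a+\alpha(x)(1-u_0).
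\end{equation}
When $\Lambda=\mu_1$, the posterior probability of a disorder at time
$\ts$ is at least $\pi^*$. Hence $\P\{\ts<\theta\}\leq a$, which means
that $\alpha(x)\leq a(1+\lambda x)$. Concavity also gives
$x(1-u_0)\leq A(u(x)-u_0)$. Since $a\lambda A=\pi^*$,
\[
\alpha(x)(1-u_0)\leq a(1-u_0)+\pi^*(u(x)-u_0)=a-u_0+\pi^*u(x).
\]
The right-hand side of (\ref{eq:pi1}) is therefore at most
$(1+\pi^*)u(x)$.
\end{proof}

\subsection{Large Rises and Rates that Vary in Time}

The next bound shows that the relative loss is small when the guaranteed
rise is large, whatever the claim sizes. We do not claim that it is
sharp.

\begin{proposition}\label{prop:vary}
Let $\pi\in[0,1)$. Suppose that after $\theta$ the claims have
compensator $\ell_t\,dt\,\beta_1(dy)$ in a filtration in which $\theta$
is known at time zero, with $(\ell_t)$ as in Lemma~\ref{lem:verif}. Then
the Bayes risk of $\ts$ is at most
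\[
\frac{2q+1}{2q-1}\,U(\pi,\mu_1).
\]
\end{proposition}

\begin{proof}
By (\ref{eq:lip}), $T(0)-\overline T(x)\leq x/2$. Since $u(0)/c=T(0)$,
Lemma~\ref{lem:Fa} gives $\cL\overline T\leq-1/2$, while $\cL T=-1$ by
(\ref{eq:Tdot}). For $0<z\leq1$, the monotonicity of $T$ gives
\[
z\big(T(zx)-T(x)\big)\leq\frac1x\int_0^{zx}\big(T(w)-T(x)\big)\,dw\leq\overline T(x)-T(x),
\]
and for $z>1$ the left-hand side is nonpositive. By (\ref{eq:Z}),
$S_1T-T\leq(\overline T-T)/q$. Combining this with the second assertion
of Lemma~\ref{lem:Fa}, we see that
\[
F\triangleq\frac{(q-1)T+\overline T}{q-1/2}\leq T+\frac{2\,\overline T}{2q-1}
\]
satisfies the assumptions of Lemma~\ref{lem:verif}. Since
$\Psi_\theta>0$ almost surely, we may apply that lemma conditionally on
the history up to $\theta$. As in (\ref{eq:decomp}), the risk divided by
$1-\pi$ is then at most
\[
\alpha(x)+c\lambda\big(xF(x)+GF(x)\big)\leq
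u(x)+\frac{2c\lambda}{2q-1}\big(x\overline T(x)+G\overline T(x)\big),
\]
where the terms multiplied by $x$ are absent if $x=0$. Finally,
$c\lambda x\overline T(x)=u(x)-u(0)$ and
$c\lambda G\overline T\leq cT(0)=u(0)$.
\end{proof}

\begin{remark}\normalfont
If $Z\geq1$ almost surely, then adding claims can only increase $\Psi$.
In that case $T_\ell\leq T$, and all the constants above may be replaced
by one. This is the comparison argument of \citet{ev} and \citet{uvm},
and it covers simple Poisson processes. The sample path analysis in
Section~5 of \citet{bp} treats every jump of the statistic as an upward
jump, which likewise requires $\mu_1r\geq\mu$. We do not use that
analysis.
\end{remark}

\section{Lower Bounds: Claims of Two Sizes}\label{sec:lower}

In this section we show that the constants in (\ref{eq:main}) are best
possible. The bounds on the risk remain sharp if $U(\pi,\mu_1)$ is
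replaced by the larger minimax risk $\overline U(\pi)$.

Let $\mu_1=\mu$, so that $b(x)=1+\lambda x$. Every claim is either
\emph{small} or \emph{large}. For an integer $n\geq2$, a claim is large
with probability $1/n^2$ under $\beta_0$ and with probability $1/n$
under $\beta_1$. A large claim then multiplies $\Psi$ by $n$, and a small
one multiplies it by $n/(n+1)$.

\begin{lemma}\label{lem:A}
In this model, $\lambda\leq c\lambda A\leq\lambda+\mu/n$.
\end{lemma}

\begin{proof}
The lower bound is part of (F2). Since $b>0$ and $u$ is nondecreasing,
$\dot u\geq0$. Letting $x\uparrow A$ in (\ref{eq:udot}) gives
$c\lambda A\leq\lambda+\mu(1-S_0u(A))$. By concavity,
$u(ZA)\geq\min\{Z,1\}\geq1-1/n$.
\end{proof}

For large $n$ the small claims act as a downward drift. Suppose that
their rate, divided by $n$, tends to $m\geq0$. By the law of large
numbers, the product of their factors over $[0,t]$ tends to $e^{-mt}$,
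locally uniformly in probability. By (\ref{eq:psi}), as long as no large
claim occurs, $\Psi$ converges in the same sense to a solution of
\begin{equation}\label{eq:fluid}
\psi'=1-(m-\lambda)\psi .
\end{equation}
Given $\theta$, the small and the large claims are independent, so this
remains true conditionally on $\theta$ and on the times of the large
claims.

A higher rate lowers the level to which (\ref{eq:fluid}) reverts. We
choose $c$ so that one large claim is just enough to sound the alarm
from the planned level, but not from the lower one.

\begin{proposition}\label{prop:sharp0}
For every $\eps>0$ there are parameters $n,\mu,\lambda,c$ and a rate
$\ell\in(\mu_1,(1+\eps)\mu_1)$ such that, with $\pi=0$,
\[
D_{\ts}(0,\ell)\geq(2-\eps)D_{\ts}(0,\mu_1),\qquad
R_{\ts}(0,\ell)\geq\big(\tfrac32-\eps\big)\overline U(0),\qquad
\P\{\ts<\theta\}\leq\eps .
\]
\end{proposition}

\begin{proof}
Take $\lambda\in(0,1)$, $\mu=n$ and $c=1/(\lambda(1-\lambda)n)$, and let
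the new rate be $\rho n$ with $\rho\geq1$. Large claims arrive at rate
$1/n$ before $\theta$ and at rate $\rho$ afterwards. We will let
$n\to\infty$, then $\lambda\downarrow0$, and finally $\rho\downarrow1$.

(i) \emph{The threshold.} For every $\rho\geq1$, the rule that stops at
the first large claim has risk at most $(1-\pi)/(\lambda n)+c$. Taking
$\pi=0$ and using Lemma~\ref{lem:u}, we get
\begin{equation}\label{eq:2c}
cT(0)=U(0,\mu_1)\leq\overline U(0)\leq2c .
\end{equation}
In particular, $\P\{\ts<\theta\}\to0$ as $n\to\infty$. Taking
$\pi=\pi^*$ gives $1=u(A)\leq2c+c\lambda A$. With Lemma~\ref{lem:A}, this
yields
\begin{equation}\label{eq:window}
(1-\lambda)(1-2c)\leq A/n\leq1-\lambda^2 .
\end{equation}

(ii) \emph{The limiting path.} Let $\pi=0$, and let $\theta+e_1$ and
$\theta+e_1+e_2$ be the times of the first two large claims after
$\theta$. The variables $\theta,e_1,e_2$ are independent and exponential,
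with parameters $\lambda,\rho,\rho$. The probability of a large claim
before $\theta$ tends to zero. Let $\psi$ start at zero and solve
(\ref{eq:fluid}) with $m=1$ up to $\theta$ and with $m=\rho$ afterwards.
Put $\xi\triangleq\psi(\theta+e_1)$. Conditionally on $\theta,e_1,e_2$,
\begin{equation}\label{eq:limit}
\sup_{t<\theta+e_1}\frac{\Psi_t}{n}\to0,\qquad
\sup_{0\leq s<e_2}\Big|\frac{\Psi_{\theta+e_1+s}}{n}-\xi e^{-(\rho-\lambda)s}\Big|\to0
\end{equation}
in probability.

(iii) \emph{The planned delay.} Let $\rho=1$. Then
$\xi\geq1-e^{-\theta}$. If $\xi>1-\lambda^2$, then (\ref{eq:window}) and
(\ref{eq:limit}) show that $\ts\leq\theta+e_1$ with conditional
probability tending to one. If the alarm has not sounded by time
$\theta+e_1$, the expected remaining delay is at most $T(0)\leq2$, by
(\ref{eq:2c}). Thus
\[
\limsup_{n\to\infty}D_{\ts}(0,n)\leq1+2\,\P\{e^{-\theta}\geq\lambda^2\}
=1+2(1-\lambda^{2\lambda}),
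\]
and the right-hand side tends to $1$ as $\lambda\downarrow0$.

(iv) \emph{The actual delay.} Let $\rho>1$. If $\xi<1-\lambda$, then
(\ref{eq:window}) and (\ref{eq:limit}) show that
$\ts\geq\theta+e_1+e_2$ with conditional probability tending to one. By
Fatou's lemma,
\begin{equation}\label{eq:fatou}
\liminf_{n\to\infty}D_{\ts}(0,\rho n)\geq\E\big[(e_1+e_2)1_{\{\xi<1-\lambda\}}\big].
\end{equation}
Since $\psi(\theta)\leq1/(1-\lambda)$,
\[
\xi\leq\frac1{\rho-\lambda}+\Big(\frac1{1-\lambda}-\frac1{\rho-\lambda}\Big)e^{-(\rho-\lambda)e_1}.
\]
For every $e_1>0$, this bound tends to a number less than one as
$\lambda\downarrow0$. Hence the right-hand side of (\ref{eq:fatou})
tends to $2/\rho$.

(v) \emph{The risk.} Let $\ell=\rho n$. By Lemma~\ref{lem:u} and
Proposition~\ref{prop:worst}, $U(0,\mu_1)=cT(0)\geq cD_{\ts}(0,\ell)$.
With (\ref{eq:2c}), this gives
\[
\frac{R_{\ts}(0,\ell)}{\overline U(0)}\geq
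\frac{U(0,\mu_1)+c\big(D_{\ts}(0,\ell)-D_{\ts}(0,\mu_1)\big)}{2c}
\geq D_{\ts}(0,\ell)-\tfrac12D_{\ts}(0,\mu_1).
\]
After the limits in $n$ and $\lambda$, the ratio of the delays is at
least $2/\rho$ and the ratio of the risks is at least $2/\rho-1/2$. It
remains to choose $\rho$ close to one.
\end{proof}

When $\pi>0$ a different mechanism costs more. The statistic may be
about to drift into the stopping region, and the additional small claims
turn it back.

\begin{proposition}\label{prop:sharppi}
For every $p\in(0,1)$ and $\eps>0$ there are parameters
$n,\mu,\lambda,c,\pi$ and a rate $\ell>\mu_1$ such that
$|\pi^*-p|\leq\eps$ and
$R_{\ts}(\pi,\ell)\geq(1+p-\eps)\overline U(\pi)$.
\end{proposition}

\begin{proof}
Take $\mu=1$, $\lambda=p$ and $c=1-p$. By Lemma~\ref{lem:A}, $A\to1/c$
and $\pi^*\to p$ as $n\to\infty$. Fix $x\in(0,1/c)$ and $m>1$, and let
$\ell=mn$.

Under $\P_0$, the process $\Psi$ converges locally uniformly in
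probability to the strictly increasing path $\varphi(\cdot,x)$, which
satisfies $1+\lambda\varphi(t,x)=(1+\lambda x)e^{\lambda t}$. Hence
$\alpha(x)\to(1+\lambda x)/(1+\lambda/c)$.

Under $\P_\ell$, large claims arrive at rate $m$. Until the first of
them, $\Psi$ converges to the solution of (\ref{eq:fluid}) starting at
$x$. This solution never exceeds $\max\{x,1/(m-\lambda)\}<1/c\leq A$. By
Fatou's lemma, $\liminf_nT_\ell(x)\geq1/m$.

Stopping at once shows that $\overline U(\pi)\leq1-\pi$. By
(\ref{eq:decomp}),
\[
\liminf_{n\to\infty}\frac{R_{\ts}(\pi,\ell)}{\overline U(\pi)}\geq
\frac{1+\lambda x}{1+\lambda/c}+\frac{c\lambda x}{m}.
\]
The right-hand side tends to $1+p$ as $x\uparrow1/c$ and $m\downarrow1$.
\end{proof}

Letting $p\uparrow1$ shows that the last constant in (\ref{eq:main})
cannot be lowered.

\section{The Minimum Bayes Risk for Large Delay Costs}\label{sec:large}

We finally suppose that the insurer knows the new rate, and ask whether
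a larger rate can still be harder to detect. Throughout this section
$\pi=0$. Define
\[
H(q)\triangleq\int\frac{(qr-1)^2}{\max\{1,qr\}}\,d\beta_0,\qquad
\chi(z)\triangleq\begin{cases}3z-z^2,&0<z\leq1,\\ 3-1/z,&z\geq1.\end{cases}
\]
Since $(z-1)^2/\max\{1,z\}=z+1-\chi(z)$,
\begin{equation}\label{eq:H}
H(q)=q+1-\int\chi(qr)\,d\beta_0 .
\end{equation}

\begin{lemma}\label{lem:expansion}
For fixed $\mu,\lambda,\beta_0,\beta_1$ and $q\geq1$, as $c\to\infty$,
\[
U(0,q\mu)=1-\frac{\lambda}{2c}+\frac{\lambda\,(2\lambda-\mu H(q))}{6c^2}+O(c^{-3}).
\]
\end{lemma}

\begin{proof}
Put $\mu_1=q\mu$, $\eps=1/c$ and $v(x)=c^2V(x/c)$. Let $\varphi_\eps$ be
the flow of $\varphi_\eps'=1+\eps\kappa\varphi_\eps$. Then (F3) becomes
\begin{equation}\label{eq:scaled}
v(x)=\inf_{t\in[0,\infty]}\int_0^te^{-\eps(\lambda+\mu)s}
\big[\varphi_\eps(s,x)-1+\eps\mu S_0v(\varphi_\eps(s,x))\big]\,ds .
\end{equation}
For small $\eps$ the flow has speed at least $1/2$ on $[0,2]$, so it
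spends at most two units of time below level one. The function $v$ is
bounded and nonpositive, and (\ref{eq:scaled}) gives
$\|v\|_\infty\leq2+\mu\|v\|_\infty/(\lambda+\mu)$. Hence
$\|v\|_\infty\leq B\triangleq2(\lambda+\mu)/\lambda$.

The bracket in (\ref{eq:scaled}) is negative while $\varphi_\eps<1$. For
small $\eps$ it is positive from the time $\varphi_\eps$ exceeds
$1+\eps\mu B$ onwards. Between these two levels the flow spends a time
$O(\eps)$, during which the bracket is $O(\eps)$. We may therefore take
$t$ to be the first time at which $\varphi_\eps\geq1$, with an error
$O(\eps^2)$ uniformly in $x$. In particular,
\[
v=v_0+O(\eps)\ \text{ uniformly on }[0,\infty),\qquad
v_0(x)\triangleq-\tfrac12\big((1-x)^+\big)^2 .
\]
For $x=0$ we have $\varphi_\eps(s,0)=s+\eps\kappa s^2/2+O(\eps^2)$ on
bounded intervals. The passage time is $1+O(\eps)$, and replacing it by
$1$ costs another $O(\eps^2)$. Expanding the integrand gives
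\[
v(0)=-\frac12+\eps\Big(\frac{\lambda+\mu}{6}+\frac\kappa6
+\mu\,\E_0\Big[\int_0^1v_0(Zs)\,ds\Big]\Big)+O(\eps^2).
\]
Direct integration shows that $\int_0^1v_0(zs)\,ds=(\chi(z)-3)/6$. By
(\ref{eq:H}), the coefficient of $\eps$ equals $(2\lambda-\mu H(q))/6$.
Finally, $U(0,q\mu)=1+\eps\lambda v(0)$.
\end{proof}

\begin{proposition}\label{prop:98}
Fix $\mu,\lambda>0$ and $1\leq q_1<q_2$.
\begin{itemize}
\item[(i)] If $q_1+q_2\geq9/4$, then for every pair $\beta_0,\beta_1$ we
have $U(0,q_2\mu)<U(0,q_1\mu)$ for all sufficiently large $c$.
\item[(ii)] If $q_1+q_2<9/4$, then there are two-point distributions
$\beta_0,\beta_1$ such that $U(0,q_2\mu)>U(0,q_1\mu)$ for all
sufficiently large $c$.
\end{itemize}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:expansion} it suffices to find the sign of
\[
H(q_2)-H(q_1)=q_2-q_1-\int\delta(r)\,d\beta_0,\qquad
\delta(s)\triangleq\chi(q_2s)-\chi(q_1s)=\int_{q_1}^{q_2}\omega(qs)\,\frac{dq}{q}.
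\]
Here $\omega(z)\triangleq z\chi'(z)$ equals $z(3-2z)$ for $z\leq1$ and
$1/z$ for $z\geq1$. It is positive, has its unique maximum $9/8$ at
$z=3/4$, and is strictly decreasing beyond that point. We also have
\begin{equation}\label{eq:Hprime}
H'(q)=1-\frac1q\int\omega(qr)\,d\beta_0 .
\end{equation}
Since $\int r\,d\beta_0=1$, the variable $qr$ is not almost surely equal
to $3/4$. Hence $H$ is strictly increasing on $[9/8,\infty)$.

Suppose that $q_1+q_2\leq9/4$. Then $q_2\leq5/4$, so
\[
\delta(s)=(q_2-q_1)\big(3s-(q_1+q_2)s^2\big),\qquad 0<s\leq4/5,
\]
and $\delta$ is decreasing on $[3/4,\infty)$. Therefore $\delta$ has a
unique maximum, at $s_0=3/(2(q_1+q_2))<3/4$, with value
\[
\delta(s_0)=(q_2-q_1)\,\frac{9}{4(q_1+q_2)} .
\]
If $q_1+q_2=9/4$, this gives $H(q_2)>H(q_1)$, because $r$ is not almost
surely equal to $s_0$. If $q_1+q_2<9/4$, let $r$ equal $s_0$ with
$\beta_0$-probability $1-\eta$, and $(1-(1-\eta)s_0)/\eta$ otherwise.
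For small $\eta>0$ we have
$\int\delta(r)\,d\beta_0\geq(1-\eta)\delta(s_0)>q_2-q_1$, which
proves (ii).

It remains to prove (i) when $q_1+q_2>9/4$. If $q_1\geq9/8$, we use the
monotonicity of $H$ on $[9/8,\infty)$. Otherwise $9/4-q_1$ lies in
$(9/8,q_2)$, and $H(q_1)<H(9/4-q_1)<H(q_2)$.
\end{proof}

\begin{remark}\normalfont
The reversal also occurs for exponential claims. Let $\beta_0$ and
$\beta_1$ be exponential with means $1$ and $4/3$. Then $r(y)=3/(4w)$
with $w=e^{-y/4}$, and $w$ has density $4w^3$ on $(0,1)$ under
$\beta_0$. Hence
\[
\int\omega(r)\,d\beta_0=\int_{3/4}^1\Big(9w^2-\frac92w\Big)dw
+\int_0^{3/4}\frac{16}{3}w^4\,dw=\frac34+\frac{81}{320}=\frac{321}{320},
\]
and $H'(1)=-1/320$ by (\ref{eq:Hprime}). When delay is expensive enough,
a rise of one third in the mean claim is thus harder to detect if it
comes with a slight rise in the claim rate than if it comes alone.
\end{remark}

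\section{Conclusion}

When claim sizes change together with the claim rate, planning for the
smallest rise of the rate does not cover the worst case, but the loss is
bounded. With a constant new rate and no disorder at time zero, the
worst-case delay does not increase, the mean delay at most doubles, and
the Bayes risk grows by at most one half. For an arbitrary initial
probability the risk at most doubles. These constants are sharp over the
class of models considered, and the relative loss tends to zero as the
guaranteed rise becomes large. We have not determined the best constants
for a fixed ratio $\mu_1/\mu>1$. We have also proved the criterion
$q_1+q_2\geq9/4$ only for large delay costs, and we do not know whether
it implies $U(0,q_2\mu)\leq U(0,q_1\mu)$ for every $c$.

\end{document}
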